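\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Frozen-Target Framework for Accelerated Stochastic Methods:\\
The Oracle Complexity of Performative Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed predictor often changes the data on which it is retrained. The
equilibrium of this loop, the performatively stable point, is unique when the
ratio $\gamma$ between the sensitivity of the data and the curvature of the
risk is below one. However, existing guarantees for accelerated methods either
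require $\gamma$ to vanish as the condition number $\kappa$ grows, or pay for
one accelerated solve per deployment. We treat the deployed model as the frozen
target of a bootstrapped iteration, and build that target from the auxiliary
sequence of Nesterov's method. The resulting scheme converges for every
$\gamma<1$ and every deployment period, under noise that may grow with the
iterates. Apart from the statistical cost, it uses
$O(\sqrt{\kappa/(1-\gamma)}+1/(1-\gamma))$ gradients and $O(1/(1-\gamma))$
deployments per digit of accuracy. We prove matching lower bounds, noise terms
included, for all randomized algorithms. We also show that methods which
evaluate gradients only at the deployed model have complexity
$\Theta(\sqrt\kappa/(1-\gamma))$ per digit. A separate target is therefore
necessary for the optimal rate.
\end{abstract}

\noindent\textbf{Index Terms---}Performative prediction, frozen targets,
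acceleration, oracle complexity

\section{Introduction}\label{sec:intro}

Predictions used in lending, pricing and routing change the behavior of the
populations they describe. Performative prediction~\cite{perdomo} models this
feedback by letting the data distribution depend on the deployed parameter. Its
basic solution concept is the \emph{performatively stable point}, a parameter
that minimizes the risk on the distribution it induces. Computing this point
consumes two resources, stochastic gradients and deployments. Their cost is
governed by the condition number $\kappa$ of the risk and by the ratio $\gamma$
between the sensitivity of the data and the curvature of the risk. We write
$\delta:=1-\gamma$. This work determines how much of each resource is needed.

Repeated retraining converges for $\gamma<1$ and can fail
otherwise~\cite{perdomo}. Stochastic gradient descent converges in the same
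range, whether the model is redeployed after every step (\emph{greedy}
deployment) or only occasionally~\cite{mendler}. Acceleration is less well
understood. Drusvyatskiy and Xiao~\cite{dx} proved that a greedy accelerated
method converges when $\gamma=O(\kappa^{-1/4})$, a range that shrinks just as
acceleration becomes useful. The known remedy is to restart an accelerated
solver after each deployment, which gives at best order $\sqrt\kappa/\delta$
gradients per digit. To our knowledge, it has remained open whether greedy
acceleration is possible for all $\gamma<1$, and whether any method can beat
the product $\sqrt\kappa/\delta$. A detailed comparison is postponed to
Section~\ref{sec:disc}.

Our starting point is the analysis of temporal-difference (TD) learning by van
der Werf, Rozada and Marques~\cite{source}. They view a bootstrapped update as
a stochastic operator with a frozen target. Convergence for every refresh
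period then follows from one comparison, between the sensitivity to the target
and the contraction slack of the update. We \emph{regard the deployed model as
such a target}, and identify a sequence inside Nesterov's method to which the
comparison applies. This leads to the following contributions.

\begin{itemize}
\item[\textbf{C1)}] An accelerated scheme that converges for every $\gamma<1$,
with greedy deployment or with any deployment period, under an affine noise
envelope.
\item[\textbf{C2)}] The minimax numbers of gradients and of deployments, up to
universal constants. One method attains both, and it replaces
$\sqrt\kappa/\delta$ by $\sqrt{\kappa/\delta}+1/\delta$.
\item[\textbf{C3)}] The minimax complexity of greedy methods, which without
noise is larger by a factor of order $\min\{\sqrt\kappa,1/\sqrt\delta\}$.
\end{itemize}

Section~\ref{sec:main} sets up the problem, proves these results and places
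them in the literature. Section~\ref{sec:example} works through an example.

\section{Complexity results via frozen targets}\label{sec:main}

Learning under performative feedback involves two copies of the parameter. One
is deployed and generates the data, and the other is the point at which the
loss is differentiated. Combining this structure with momentum raises two
difficulties.

\begin{itemize}
\item[\textit{a)}] An accelerated step has a contraction slack of order
$1/\sqrt\kappa$. If the target consumes a fraction $\gamma$ of it, only
$\delta/\sqrt\kappa$ is left.
\item[\textit{b)}] Each deployment changes the objective, including its
Hessian, so momentum built for one function is applied to another.
\end{itemize}

We address both by comparing sensitivity and slack on the auxiliary sequence of
the accelerated method alone, where the slack can be made much larger. The rest
of the update is the gradient of one fixed convex function, which the algorithm
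need not know.

\smallskip\noindent\textbf{Notation and scheme.}
Norms are Euclidean, $\mathcal X\subseteq\R^d$ is nonempty, closed and convex,
and $\Pi$ is the projection onto $\mathcal X$. Each \emph{target}
$\theta\in\mathcal X$ defines a risk $f_\theta:\R^d\to\R$ with gradient
$g_\theta$. A \emph{query} $(\theta,w)\in\mathcal X^2$ returns a vector
$\hat g_\theta(w;\xi)$ with mean $g_\theta(w)$, where $\xi$ is a random sample.
The query is \emph{greedy} if $\theta=w$. Each distinct target counts as one
\emph{deployment}. We seek the stable point
\begin{equation}\label{eq:stable}
 \ts=\arg\min_{w\in\mathcal X} f_{\ts}(w).
\end{equation}
The scheme has a length $n$, a memory $m\in\{1,\dots,n\}$ and a parameter
$h>0$. Let $\tau_k:=2/(\min\{k,m\}+1)$ and $a_k:=k/(k+h)$, and let $\mu$ be the
constant in Ass.~\ref{as:pop} below. From $x_0=z_0\in\mathcal X$, compute for
$k=1,\dots,n$
\begin{align}
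 w_k&=(1-\tau_k)x_{k-1}+\tau_k z_{k-1},\label{eq:w}\\
 z_k&=\Pi\Bigl((1-a_k)z_{k-1}
      +a_k\bigl[w_k-\mu^{-1}\hat g_{\theta_k}(w_k;\xi_k)\bigr]\Bigr),\label{eq:z}\\
 x_k&=(1-\tau_k)x_{k-1}+\tau_k z_k,\label{eq:x}
\end{align}
and return $\bar z:=\frac{2}{n(n+1)}\sum_{k=1}^n kz_k$. For a fixed target this
is an accelerated stochastic gradient method of the type studied in~\cite{gl}.
We consider two rules for the target, and assign a \emph{lag} $\ell$ to each.

\begin{itemize}
\item[\textbf{F)}] \emph{Frozen target with period $K\ge1$.} Take $m=n$ and
$\ell:=K$, and let $I_t:=\{tK+1,\dots,(t+1)K\}$. Set $\theta_k=z_0$ for
$k\in I_0$. Afterwards, deploy an average of $z$ over the preceding period,
\begin{equation}\label{eq:target}
 \theta_k=\frac{\sum_{i\in I_t}i\,z_{i-K}}{\sum_{i\in I_t}i},
 \qquad k\in I_t,\ t\ge1 .
\end{equation}
\item[\textbf{G)}] \emph{Greedy target.} Take any $m\le n$, set $\theta_k=w_k$,
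and let $\ell:=2m$.
\end{itemize}

Under rule F the momentum is kept when the target changes. Note also that $w_k$
averages the whole past of $z$, whereas $\theta_k$ averages only its recent
past. The target thus runs \emph{ahead} of the point being trained, in contrast
with the usual target network.

\smallskip\noindent\textbf{Assumptions.}
We need one condition on the risks and one on the noise.

\begin{assumption}[Population risks]\label{as:pop}
Each $f_\theta$ is $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient.
For some $\gamma\in(0,1)$ and all $\theta,\theta',w\in\mathcal X$,
\begin{equation}\label{eq:sens}
 \|g_\theta(w)-g_{\theta'}(w)\|\le\gamma\mu\|\theta-\theta'\|.
\end{equation}
\end{assumption}

If $v$ and $v'$ minimize $f_\theta$ and $f_{\theta'}$ over $\mathcal X$, adding
their optimality conditions gives
$\mu\|v-v'\|^2\le\ip{g_{\theta'}(v')-g_\theta(v')}{v-v'}$. By \eqref{eq:sens},
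retraining is then a $\gamma$-contraction, so \eqref{eq:stable} has exactly one
solution.

\begin{assumption}[Affine noise envelope]\label{as:noise}
Each query uses a sample independent of the past. For some $\sigma,\nu\ge0$ and
all $\theta,w\in\mathcal X$,
\begin{equation}\label{eq:env}
 \bigl(\E_\xi\|\hat g_\theta(w;\xi)-g_\theta(w)\|^2\bigr)^{1/2}
 \le\mu\bigl(\sigma+\nu\|w-\ts\|+\nu\|\theta-\ts\|\bigr).
\end{equation}
\end{assumption}

This is the envelope of~\cite{source}, centered at $\ts$ and measured in units
of $\mu$. Bounded variance is the case $\nu=0$.

The role of $z$ can now be explained. For fixed $w_k$, the noiseless update
\eqref{eq:z} contracts $z_{k-1}$ with factor $q=1-a_k$, and its sensitivity to
the target is $L_\theta=\gamma a_k$. The condition $L_\theta<1-q$
of~\cite{source} therefore holds whatever the values of $a_k$ and $\kappa$.

\subsection{Particularization to performative prediction}

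Deploying $\theta$ produces data $Z\sim\mathcal D(\theta)$, and
$f_\theta(w)=\E[F(w;Z)]$ for a loss $F$. A query draws $Z$ and returns
$\nabla_wF(w;Z)$. Suppose that the risks are strongly convex and smooth, that
$\nabla_wF$ is $\beta$-Lipschitz in $Z$, and that $\mathcal D$ is
$\varsigma$-Lipschitz in the Wasserstein-1 distance. Then \eqref{eq:sens} holds
with $\gamma=\beta\varsigma/\mu$, and $\gamma<1$ is the standard condition
of~\cite{perdomo,mendler,dx}.

Two other problems have the same form. In TD learning, $f_\theta(w)$ is the mean
squared TD error with target parameter $\theta$, and Ass.~\ref{as:pop} is the
setting of~\cite{asadi}. In a game with costs $F_i$, the choice
$f_\theta(w)=\sum_iF_i(w_i,\theta_{-i})$ makes $\ts$ a Nash equilibrium and each
deployment a round of communication. Our upper bounds apply to both whenever the
two assumptions hold.

\subsection{Main results}

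The first result is a finite-time bound that covers both rules.

\begin{theorem}[Bound on the accelerated iterates]\label{thm:upper}
Let Ass.~\ref{as:pop} and~\ref{as:noise} hold, and let
$\E\|z_0-\ts\|^2\le R^2$ with $R>0$. Run \eqref{eq:w}--\eqref{eq:x} with rule F
or G and with
\begin{equation}\label{eq:h}
 h=\frac{4\kappa n}{m}+\frac{\ell^2}{\delta}
   +8\Bigl(\nu+\frac\sigma R\Bigr)n^{3/2}.
\end{equation}
Then
\begin{equation}\label{eq:bound}
 \E\|\bar z-\ts\|^2\le24R^2\left[\frac{4\kappa}{\delta nm}
 +\frac{\ell^2}{\delta^2n^2}+\frac{8(\nu+\sigma/R)}{\delta\sqrt n}\right].
\end{equation}
\end{theorem}

The three terms are the costs of conditioning, of a stale target and of noise.
Under rule F the bound tends to zero with $n$ for every period $K$, and $K$ never
multiplies $\kappa$.

\begin{proof}
Translate and rescale so that $\ts=0$ and $\mu=1$. Let
$d_k:=(\E\|z_k\|^2)^{1/2}$ and $D:=\max_{0\le k\le n}d_k$. These are finite, by
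induction from the two assumptions. We first bound the sequence $z$ in terms of
the targets, then bound the targets in terms of $z$, and finally combine the two
bounds.

\smallskip\noindent\emph{Step 1:}
Put $g^\star:=g_{\ts}(0)$ and
\[
 \psi(w):=f_{\ts}(w)-f_{\ts}(0)-\ip{g^\star}{w}-\tfrac12\|w\|^2 .
\]
The function $\psi$ is convex, nonnegative and $\kappa$-smooth, and $\psi(0)=0$.
The answer to the $k$th query decomposes as
\[
 \hat g_{\theta_k}(w_k;\xi_k)=g^\star+w_k+\nabla\psi(w_k)+e_k+\eta_k ,
\]
where $\eta_k$ is the sampling error and
$e_k:=g_{\theta_k}(w_k)-g_{\ts}(w_k)$ satisfies
$\|e_k\|\le\gamma\|\theta_k\|$.

Let $v_k$ be the argument of $\Pi$ in \eqref{eq:z}, and let $u_k:=z_k-z_{k-1}$.
Since $0\in\mathcal X$, we have $\ip{z_k-v_k}{z_k}\le0$. Moreover,
\[
 (z_k-v_k)/a_k=(h/k)u_k+z_k+g^\star+\nabla\psi(w_k)+e_k+\eta_k ,
\]
and $\ip{g^\star}{z_k}\ge0$ by \eqref{eq:stable}. Taking the inner product with
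$2kz_k$ and using $-2\ip{e_k}{z_k}\le\gamma\|\theta_k\|^2+\gamma\|z_k\|^2$ gives
\begin{equation}\label{eq:one}
 h\bigl(\|z_k\|^2-\|z_{k-1}\|^2+\|u_k\|^2\bigr)+(2-\gamma)k\|z_k\|^2
 +2k\ip{\nabla\psi(w_k)}{z_k}
 \le\gamma k\|\theta_k\|^2-2k\ip{\eta_k}{z_k}.
\end{equation}

The linearization of $\psi$ at $w_k$ is at most $\psi(x_{k-1})$ at $x_{k-1}$ and
at most $0$ at the origin. Since $x_k-w_k=\tau_ku_k$, smoothness and
\eqref{eq:x} yield
\[
 \psi(x_k)\le(1-\tau_k)\psi(x_{k-1})+\tau_k\ip{\nabla\psi(w_k)}{z_k}
 +\tfrac12\kappa\tau_k^2\|u_k\|^2 .
\]
Multiply by $b_k:=2k/\tau_k=k(\min\{k,m\}+1)$, and set $b_0:=0$. We have
$b_k(1-\tau_k)=k(\min\{k,m\}-1)\le b_{k-1}$ and
$\kappa k\tau_k\le2\kappa n/m\le h/2$. Hence
\begin{equation}\label{eq:psi}
 2k\ip{\nabla\psi(w_k)}{z_k}
 \ge b_k\psi(x_k)-b_{k-1}\psi(x_{k-1})-\tfrac h2\|u_k\|^2 .
\end{equation}
For the noise, Young's inequality gives
\begin{equation}\label{eq:young}
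 -2k\ip{\eta_k}{z_k}\le-2k\ip{\eta_k}{z_{k-1}}+\tfrac h2\|u_k\|^2
 +\tfrac{2k^2}{h}\|\eta_k\|^2 .
\end{equation}
The first term on the right has mean zero, because $z_{k-1}$, $w_k$ and
$\theta_k$ are determined before $\xi_k$ is drawn. Insert \eqref{eq:psi} and
\eqref{eq:young} in \eqref{eq:one}. The terms in $\|u_k\|^2$ cancel. Summing up
to any $j\le n$ and dropping $b_j\psi(x_j)\ge0$, we obtain
\begin{equation}\label{eq:forward}
 hd_j^2+(2-\gamma)\sum_{k=1}^jkd_k^2
 \le hR^2+\gamma\sum_{k=1}^jk\,\E\|\theta_k\|^2
 +\frac2h\sum_{k=1}^jk^2\,\E\|\eta_k\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 2:}
We claim that both rules satisfy, for every $j\le n$,
\begin{equation}\label{eq:gain}
 \sum_{k=1}^jk\|\theta_k\|^2\le\ell^2\|z_0\|^2+\sum_{k=1}^j(k+\ell)\|z_k\|^2 .
\end{equation}
Under rule F, the period $I_0$ contributes at most $K^2\|z_0\|^2$. By
\eqref{eq:target} and Jensen's inequality, a period $I_t$ with $t\ge1$ and
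$tK<j$ contributes at most $\sum_{k\in I_{t-1}}(k+K)\|z_k\|^2$. All these
indices $k$ are below $j$, so \eqref{eq:gain} follows.

Under rule G, let $\omega_k:=m+\max\{k,m\}$ and $c_k:=\omega_k/\tau_k-k\ge0$,
with $c_0:=0$. Convexity of $\|\cdot\|^2$, applied to \eqref{eq:w} and
\eqref{eq:x}, gives
\[
 k\|w_k\|^2+c_k\|x_k\|^2\le\omega_k(\tau_k^{-1}-1)\|x_{k-1}\|^2
 +k\tau_k\|z_{k-1}\|^2+(\omega_k-k\tau_k)\|z_k\|^2 .
\]
The difference $c_{k-1}-\omega_k(\tau_k^{-1}-1)$ equals $0$ for $k=1$, equals
$m-k+1$ for $2\le k\le m$, and equals $(m+1)/2$ for $k>m$. It is never negative,
so the terms in $x$ telescope. After summation, $\|z_0\|^2$ has coefficient
$1$. Since $\tau_{k+1}\le\tau_k\le1$, the coefficient of $\|z_k\|^2$ is at most
$\omega_k-k\tau_k+(k+1)\tau_{k+1}\le\omega_k+1\le k+2m$. This proves
\eqref{eq:gain}.

\smallskip\noindent\emph{Step 3:}
Both $w_k$ and $\theta_k$ are convex combinations of $z_0,\dots,z_{k-1}$ with
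deterministic weights. By \eqref{eq:env} and Minkowski's inequality,
$\E\|\eta_k\|^2\le(\sigma+2\nu D)^2\le2\sigma^2+8\nu^2D^2$. By \eqref{eq:h}, the
last term of \eqref{eq:forward} is therefore at most $hR^2/16+hD^2/4$.

Now substitute \eqref{eq:gain} in \eqref{eq:forward}. The coefficient of $d_k^2$
in the sum becomes
\[
 (2-\gamma)k-\gamma(k+\ell)\ge\delta k-(\ell-\delta k)^+,
\]
where $(\cdot)^+$ is the positive part. Furthermore,
$\sum_{k\ge1}(\ell-\delta k)^+\le\ell^2/(2\delta)\le h/2$ and $\ell^2\le h$.
Consequently,
\begin{equation}\label{eq:closed}
 hd_j^2+\delta\sum_{k=1}^jkd_k^2\le3hR^2+\tfrac34hD^2,\qquad0\le j\le n .
\end{equation}
Choosing $j$ with $d_j=D$ shows that $D^2\le12R^2$. Choosing $j=n$ then gives
$\delta\sum_{k=1}^nkd_k^2\le12hR^2$. By Jensen's inequality,
$\E\|\bar z\|^2\le24hR^2/(\delta n^2)$, which is \eqref{eq:bound}.
\end{proof}

We turn to optimality. An algorithm may be adaptive and randomized. It is given
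$\mathcal X$, the constants $\mu,\kappa,\gamma,\sigma,\nu,R$, and a point
$z_0\in\mathcal X$ with $\|z_0-\ts\|\le R$. It learns about the instance only
through queries. We call it $\epsilon$-accurate if its output satisfies
$\E\|\hat\theta-\ts\|^2\le\epsilon^2$ on every instance, of any dimension, that
obeys Ass.~\ref{as:pop} and~\ref{as:noise}.

Let $N$ be the smallest query budget of an $\epsilon$-accurate algorithm, and let
$N_{\rm G}$ be the smallest when all queries must be greedy. Let $T$ be the
smallest deployment budget when queries are free. The symbol $\asymp$ means
equality up to universal constant factors.

\begin{theorem}[Minimax complexity]\label{thm:minimax}
Let $\kappa\ge2$, $\gamma\in(0,1)$ and $0<\epsilon\le R/4$. Define
$\Lambda:=\log(R/\epsilon)$ and
$N_{\rm s}:=(\nu^2\Lambda+\sigma^2/\epsilon^2)/\delta^2$. Then
\begin{equation}\label{eq:minimax}
 N\asymp\Bigl(\sqrt{\frac\kappa\delta}+\frac1\delta\Bigr)\Lambda+N_{\rm s},
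 \qquad
 N_{\rm G}\asymp\frac{\sqrt\kappa}{\delta}\,\Lambda+N_{\rm s},
\end{equation}
and $T\asymp\Lambda/\delta$ if $\gamma\ge1/2$. With restarts, rule F attains the
order of $N$ using $O(\Lambda/\delta)$ deployments, and rule G attains the order
of $N_{\rm G}$.
\end{theorem}

The noiseless lower bounds all come from one statement about linear systems. Its
ingredients are known~\cite{nemirovsky,chewi}, and we prove the version we need.
Let $\mathcal P_n$ be the set of real polynomials $p$ of degree at most $n$ with
$p(0)=1$.

\begin{lemma}\label{lem:lin}
Let $\cS\subset\C\setminus\{0\}$ be nonempty, compact and closed under
conjugation, and let $\rho_n:=\inf_{p\in\mathcal P_n}\max_{\cS}|p|$. Consider a
randomized algorithm that evaluates the map $v\mapsto M(v-\ts)$ at most $n$
times and outputs $\hat\theta$. There are a real normal matrix $M$ with spectrum
in $\cS$ and a vector $\ts$ of norm $R$ for which
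$\E\|\hat\theta-\ts\|^2\ge\rho_n^2R^2/2$.
\end{lemma}

\begin{proof}
The integral $\int|p|^2d\pi$ is convex and continuous in $p$. It is linear and
weakly continuous in $\pi$, which ranges over the compact convex set of
probability measures on $\cS$. By the minimax theorem, some $\pi$ satisfies
$\int|p|^2d\pi\ge\rho_n^2$ for all $p\in\mathcal P_n$. Only finitely many
moments of $\pi$ are involved, so by Carath\'eodory's theorem we may assume that
$\pi$ has finitely many atoms $\lambda_1,\dots,\lambda_r$, with weights $\pi_i$.
Let $M_0$ act as $\operatorname{diag}(\lambda_i)$ on $\C^r\cong\R^{2r}$, and let
$v_0:=R(\sqrt{\pi_i})_i$. Then
\begin{equation}\label{eq:poly}
 \|p(M_0)v_0\|\ge\rho_nR\qquad\text{for all }p\in\mathcal P_n .
\end{equation}

Let $J:=4r(n+1)$ and fix a unit vector $e\in\R^J$. On $\R^{2r}\otimes\R^J$, put
$M_1:=M_0\otimes I$ and $v_1:=v_0\otimes e$. Draw a Haar orthogonal matrix $Q$,
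and set $M:=QM_1Q^\top$ and $\ts:=Qv_1$.

Fix the internal randomness of the algorithm and reveal $Q$ gradually. At each
moment $Q$ has been revealed on a subspace $V$, initially $\{0\}$, and it is
conditionally uniform among the orthogonal maps with that restriction. Let $v$
be the $i$th vector produced by the algorithm, either a query or the output, and
let $v_\perp$ be its component orthogonal to $QV$. If $v_\perp\ne0$, then
$Q^\top v_\perp/\|v_\perp\|$ is conditionally uniform on the unit sphere of
$V^\perp$. We generate it by projecting a fresh standard Gaussian vector
$\zeta_i$ onto $V^\perp$ and normalizing, and we add it to $V$. Now
$Q^\top v\in V$. If $v$ is a query, we also add $M_1(Q^\top v-v_1)$ to $V$ and
reveal its image under $Q$, which is the answer.

View $\zeta_1,\dots,\zeta_{n+1}$, used or not, as $2r\times J$ matrices, and let
$Y\subset\R^J$ be the span of all their rows. The space $\R^{2r}\otimes Y$
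contains every $\zeta_i$ and is invariant under $M_1$. By induction on the
queries, the final subspace satisfies
\[
 V\subseteq\operatorname{span}\{M_1v_1,\dots,M_1^nv_1\}+\R^{2r}\otimes Y .
\]
Hence $Q^\top(\ts-\hat\theta)\in(p(M_0)v_0)\otimes e+\R^{2r}\otimes Y$ for some
random $p\in\mathcal P_n$. Projecting onto $\R^{2r}\otimes Y^\perp$ and using
\eqref{eq:poly} gives
$\|\hat\theta-\ts\|\ge\rho_nR\operatorname{dist}(e,Y)$. The law of $Y$ is
rotation invariant and $\dim Y\le J/2$, so
$\E\operatorname{dist}(e,Y)^2\ge1/2$. The bound thus holds on average over $Q$,
and therefore for some $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We prove the upper bounds first, then the lower bounds without noise, and last
the lower bounds due to noise.

\smallskip\noindent\emph{Step 1:}
Run $\lceil\log_2(R/\epsilon)\rceil$ stages $i=0,1,\dots$, each started at the
previous output. Stage $i$ uses the radius $R_i:=2^{-i}R$ in \eqref{eq:h} and has
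length $n_i$. If each of the three terms in the bracket of \eqref{eq:bound} is at
most $1/288$, its output has mean squared error at most $R_{i+1}^2$. Let
$s_i:=(2304(\nu+\sigma/R_i)/\delta)^2$. The following choices suffice:
\begin{align*}
 \text{F:}\quad&n_i=\bigl\lceil34\sqrt{\kappa/\delta}+17/\delta+s_i\bigr\rceil,
 &K_i&=\lfloor\delta n_i/17\rfloor\ge1,\\
 \text{G:}\quad&n_i=\bigl\lceil1152\sqrt\kappa/\delta+s_i\bigr\rceil,
 &m&=\lceil\sqrt\kappa\rceil .
\end{align*}
Since $\sum_iR_i^{-2}\le\frac43\epsilon^{-2}$, summing the $n_i$ gives the upper
bounds in \eqref{eq:minimax}. Under rule F, each stage makes at most
$\lceil n_i/K_i\rceil\le34/\delta+1$ deployments.

\smallskip\noindent\emph{Step 2:}
Rescale so that $\mu=1$, and take $\mathcal X=\R^d$ and $z_0=0$. Consider
noiseless instances
\begin{equation}\label{eq:inst}
 g_\theta(w)=A(w-\ts)-B(\theta-\ts),\qquad
 I\preceq A\preceq\kappa I,\quad\|B\|\le\gamma ,
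\end{equation}
with $A$ symmetric. They satisfy both assumptions, and their stable point is
$\ts$.

Let $G_{\cS}$ be the Green function of the complement of $\cS$ with pole at
infinity. The Bernstein--Walsh inequality~\cite[Sec.~5.5]{ransford} states that
$|p(\lambda)|\le e^{nG_{\cS}(\lambda)}\max_{\cS}|p|$ whenever $\deg p\le n$,
$\cS$ is compact and nonpolar, and $\lambda$ lies in the unbounded component of
its complement. Thus $\rho_n\ge e^{-nG_{\cS}(0)}$ for the three sets below. By
Lemma~\ref{lem:lin} and $\Lambda\ge\log4$, accuracy $\epsilon$ requires
\begin{equation}\label{eq:green}
 n\ge\frac{\Lambda}{2G_{\cS}(0)}
\end{equation}
evaluations of $v\mapsto M(v-\ts)$. Recall also that the Green function of a
real interval of length $l$, at a real point at distance $t$ from it, equals
$2\operatorname{arcsinh}\sqrt{t/l}\le2\sqrt{t/l}$.

\emph{(i) An interval.} Let $\cS_1:=[\delta,\kappa-\gamma]$, so that $M$ is
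symmetric. Take $A=M+\gamma I$ and $B=\gamma I$. Then
$g_\theta(w)=M(w-\ts)+\gamma(w-\theta)$, so one evaluation answers any query.
Since $G_{\cS_1}(0)\le2\sqrt{\delta/(\kappa-1)}$, we get
$N\ge\frac14\sqrt{(\kappa-1)/\delta}\,\Lambda$.

\emph{(ii) A disc.} Let $\cS_2:=\{\lambda:|\lambda-1|\le\gamma\}$. Take $A=I$
and $B=I-M$, which has norm at most $\gamma$ because $M$ is normal. Then
$g_\theta(w)=M(\theta-\ts)+w-\theta$, so one evaluation answers all queries that
share a target. For $\gamma\ge1/2$ we have
$G_{\cS_2}(0)=\log(1/\gamma)\le2\delta$, and hence
$N\ge T\ge\Lambda/(4\delta)$. For $\gamma<1/2$, the term $\Lambda/\delta$ in
\eqref{eq:minimax} is already covered by (i).

\emph{(iii) A disc with an interval attached.} Let
$\cS_3:=\cS_2\cup[1,\kappa]$. As $M$ is normal, the space is the orthogonal sum
of two invariant subspaces, one for the eigenvalues in $\cS_2$ and one for the
others. Take $(A,B)=(I,I-M)$ on the first and $(A,B)=(M,0)$ on the second. A
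greedy query returns $g_w(w)=M(w-\ts)$, which is one evaluation.

To compute the Green function, put $u:=(1-\lambda)/\gamma$ and
$u_0:=(\kappa-1)/\gamma>1$. In the variable $u$, the set $\cS_3$ is the closed
unit disc together with $[-u_0,-1]$. The map $u\mapsto u+1/u$ sends its
complement conformally onto the complement of $[-u_0-1/u_0,\,2]$ and fixes
infinity. The point $\lambda=0$ goes to $\gamma+1/\gamma=2+\delta^2/\gamma$. By
conformal invariance,
\[
 G_{\cS_3}(0)\le2\sqrt{\frac{\delta^2/\gamma}{u_0}}
 =\frac{2\delta}{\sqrt{\kappa-1}} .
\]
Therefore $N_{\rm G}\ge\sqrt{\kappa-1}\,\Lambda/(4\delta)$.

\smallskip\noindent\emph{Step 3:}
Let $d=1$ and $g_\theta(w)=w-\gamma\theta-\delta\ts$, and consider an
$\epsilon$-accurate algorithm with $n\ge1$ queries.

If $\sigma>0$, add $\mathcal N(0,\sigma^2)$ noise to each answer. Every query is
then equivalent to one observation from $\mathcal N(\delta\ts,\sigma^2)$. Let
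$\ts=\pm t$ with equal probability, where
$t:=\min\{R,\sigma/(2\delta\sqrt n)\}$. The two laws of the observations have
Kullback--Leibler divergence $2n\delta^2t^2/\sigma^2\le1/2$. By Pinsker's
inequality, any guess of the sign fails with probability at least $1/4$, so
$\epsilon^2\ge t^2/4$. Since $\epsilon\le R/4$, this forces
$n\ge\sigma^2/(16\delta^2\epsilon^2)$.

If $\nu>0$, let $\xi$ be Bernoulli with mean $s:=\delta^2/(\delta^2+\nu^2)$, and
use instead
\[
 \hat g_\theta(w;\xi)=\gamma(w-\theta)+(\xi/s)\,\delta\,(w-\ts).
\]
This has mean $g_\theta(w)$ and standard deviation $\nu|w-\ts|$. Let $\ts=\pm R$
with equal probability. When all $n$ samples vanish, the output is independent
of the sign. Hence $\epsilon^2\ge(1-s)^nR^2\ge e^{-n\delta^2/\nu^2}R^2$, that is,
$n\ge2\nu^2\Lambda/\delta^2$.

Finally, $N_{\rm G}\ge N$ and $\kappa-1\ge\kappa/2$, and the largest of the lower
bounds is at least their average. This proves \eqref{eq:minimax}.
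\end{proof}

\subsection{Discussion}\label{sec:disc}

We take from~\cite{source} the formulation with two copies of the parameter, the
comparison of sensitivity with slack for an arbitrary period, and the affine
envelope. Applied to noiseless gradient steps of size $1/(\kappa\mu)$, their
theorem gives the factor $1-\delta(1-(1-1/\kappa)^K)$ per deployment, and hence
order $\kappa/\delta$ queries per digit. In our scheme, error passes back and
forth between $z$ and $\psi$, so we make the comparison on sums over time,
through \eqref{eq:forward} and \eqref{eq:gain}. This is why the target is an
average. Inequality \eqref{eq:psi} and the restarts are standard in accelerated
stochastic approximation~\cite{gl}. The gain from gradient errors to iterates of
momentum methods has been studied in~\cite{gurbuz}.

Within performative prediction, the closest work is~\cite{dx}. Rule G extends
greedy acceleration from $\gamma=O(\kappa^{-1/4})$ to all $\gamma<1$, with a
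different tuning. Rule F improves on stagewise acceleration while keeping the
optimal number of deployments. Asymptotic statistical optimality of averaged
stochastic gradient descent was proved in~\cite{cutler}, whereas
Theorem~\ref{thm:minimax} is nonasymptotic and includes the optimization cost.
Lower bounds for retraining schemes appear in~\cite{khorsandi}, and for
contractive fixed-point iterations in~\cite{park}. Case (ii) is of this kind, and
case (i) is the classical bound for quadratics. The new points are that the sum
of these two bounds is attainable, and that greedy methods cannot attain it.

Additive complexities are known for variational inequalities whose operator is
given as a smooth gradient plus a monotone map with a small Lipschitz
constant~\cite{clo,sliding}. Those methods can handle the separable case
$g_\theta(w)=\nabla f(w)+B(\theta)$, but Ass.~\ref{as:pop} supplies no such
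splitting. For instance,
$g_\theta(w)=\frac{\kappa+1}2w+\sin(\gamma\theta)\sin(\frac{\kappa-1}2w)$
satisfies it with $\mu=1$, while $w\mapsto g_w(w)-g_{\ts}(w)$ has a Lipschitz
constant of order $\kappa$ for large $\kappa$. Our proof uses only the size of
$e_k$, and never its variation.

Deriving iteration bounds from the shape of a spectrum is classical~\cite{dtt},
and has been done for games in~\cite{azizian}. Lemma~\ref{lem:lin} combines the
approach of~\cite{nemirovsky} with the reduction of adaptive queries to block
Krylov spaces in~\cite{chewi}; see also~\cite{dem} for linear systems. The
instances \eqref{eq:inst} are performative problems with a quadratic loss and a
linear shift of the data.

The results have two limitations. The lower bounds concern algorithms that see
the data only through gradients, in unrestricted dimension, so they do not
exclude faster methods that fit a model of $\mathcal D$. The upper bounds require
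the constants of the problem to be known.

\section{Example}\label{sec:example}

The instance of case (iii) shows how the two rules differ. Take $\mu=1$,
$\ts=0$, no noise and no constraint, and split each vector into two blocks. Let
$g_\theta(w)=(w'-\gamma U\theta',\,Aw'')$, where $\|U\|\le1$ and
$I\preceq A\preceq\kappa I$. On the second block the target plays no role, and
the scheme is an ordinary accelerated method. On the first block $w_k$ cancels
from \eqref{eq:z}, leaving
\[
 z_k'=(1-a_k)z_{k-1}'+a_k\gamma U\theta_k' .
\]

Under rule F this recursion does not involve the averaging weights $\tau_k$, so
the memory can be as long as the second block requires. Under rule G, the same
memory delays the feedback in the first block. The first two terms of
\eqref{eq:bound} then call for a length of order $\kappa/(\delta m)+m/\delta$,
which is smallest at $m\approx\sqrt\kappa$. By Theorem~\ref{thm:minimax}, no
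greedy method avoids this cost. Table~\ref{tab} collects the resulting orders.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Method & Queries & Deployments & Queries at $\delta=1/\kappa$\\
\hline
Gradient steps, frozen target~\cite{source}
 & $\kappa/\delta$ & $1/\delta$ & $\kappa^2$\\
One accelerated solve per deployment
 & $\sqrt\kappa/\delta$ & $1/\delta$ & $\kappa^{3/2}$\\
Rule G (optimal among greedy methods)
 & $\sqrt\kappa/\delta$ & $\sqrt\kappa/\delta$ & $\kappa^{3/2}$\\
Rule F (optimal)
 & $\sqrt{\kappa/\delta}+1/\delta$ & $1/\delta$ & $\kappa$\\
\hline
\end{tabular}
\caption{Noiseless cost per digit of accuracy. Logarithmic factors are omitted
in the second row.}
\label{tab}
\end{table}

\section{Conclusion}

We determined the oracle complexity of computing a performatively stable point
for smooth, strongly convex risks, over the whole range $\gamma<1$ and under an
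affine noise envelope. The optimal method treats the deployed model as a frozen
target, built from the auxiliary sequence of an accelerated iteration. For
$\gamma\ge1/2$ it also uses the fewest deployments, up to a constant. Greedy
methods can be accelerated for every $\gamma<1$ as well, but without noise they
remain slower by a factor of order $\min\{\sqrt\kappa,1/\sqrt{1-\gamma}\}$.

\end{document}
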